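# Sparse Linear Regression from Pruned Heavy-tailed Covariates: The Exact Cost of Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression is studied when heavy-tailed covariates are available only after each entry has been pruned to $[-\tau,\tau]$ and some samples are outliers. We determine the error that pruning makes unavoidable at each coefficient vector. Under finite kurtosis it is $\tau^{-3}$ times the $\ell_1$ norm of the coefficients left after roughly the $\tau^4$ largest are removed. For $s$-sparse vectors, pruning is therefore harmless above $\tau\asymp s^{1/4}$, causes relative error $\sqrt s/\tau^3$ below that level, and causes constant relative error below $s^{1/6}$. The upper bound is attained by a polynomial-time estimator.

## 1 Introduction

Cutting off the large entries of the covariates is a standard way to extend sparse regression to heavy-tailed data [1, 2, 3, 4, 5, 6]. Sasai [4] calls this step PRUNING and combines it with outlier removal. Every later step of his estimator sees only the pruned covariates, while the responses are still generated by the original ones. For an $s$-sparse $\beta^*$, his theorem requires the pruning level $\tau$ to exceed $\sqrt s$ and a power of $\|\beta^*\|_1$, and his error bound vanishes only if $\tau\to\infty$. We ask how much of this is forced by the data: **what can be learned about $\beta^*$ from covariates pruned at a given level?** The same question arises when the level is not ours to choose, as with saturated sensors or top-coded records.

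Consider the model

$$
(y_i,X_i)=(x_i^\top\beta^*+\xi_i,\;x_i),\qquad i\in\{1,\dots,n\}\setminus\mathcal O, \tag{1.1}
$$

where $x_i\in\mathbb R^d$. An adversary who sees all the samples chooses a set $\mathcal O$ of size at most $o$, and chooses $(y_i,X_i)$ for $i\in\mathcal O$. Let $\psi_\tau(t)=\mathrm{sgn}(t)\min(|t|,\tau)$. We observe only $y_i$ and $\tilde X_{ij}=\psi_\tau(X_{ij})$.

We call the outliers *noise-blind* if $\{(x_i,X_i)\}_{i=1}^n$ is independent of $\{\xi_i\}_{i=1}^n$. This covers $o=0$, Huber contamination, and arbitrary corruption of the responses.

Let $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ be the ordered magnitudes of the entries of $\beta$, and define

$$
T_m(\beta)=\sum_{j>m}|\beta|_{(j)},\qquad L=\log(nd/\delta).
$$

Our answer is the following. The precise statements, which allow any number $p>2$ of moments, are in Section 2.4.

**Theorem 1.1 (informal).** *Suppose that the covariates have finite kurtosis and a well-conditioned covariance, and that the noise is independent of them with $\mathbb E|\xi_i|\le\sigma$. Let $\tau\ge Cs^{1/6}$, $n\ge Cs^2L$ and $o\le cn$, with noise-blind outliers. A polynomial-time estimator satisfies, with probability at least $1-\delta$,*

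$$
\|\hat\beta-\beta^*\|_2\le C\sigma\left(\sqrt{\frac{sL}n}+\sqrt{\frac on}\right)+C\,\frac{T_{c\tau^4}(\beta^*)}{\tau^3}. \tag{1.2}
$$

*Conversely, every $s$-sparse $\beta^*$ is at distance at least $T_{\lceil\tau^4\rceil}(\beta^*)/(2\tau^3)$ from a vector with the same support that no amount of pruned data can distinguish from it.*

Thus the largest $c\tau^4$ coefficients cost nothing, however large they are, and the others are charged in $\ell_1$ norm. When $\tau\ge Cs^{1/4}$, the last term of (1.2) is zero, even though every sample may contain pruned entries. If there are also no outliers, $n\ge CsL$ samples suffice. When $\tau$ falls below $s^{1/4}$ by a constant factor, the worst-case relative error with infinitely many samples jumps from zero to order $s^{-1/4}$.

For arbitrary outliers we prove (1.2) with the additional term $C\sigma\sqrt s/\tau^3$. This term is negligible when $\tau\ge(n/L)^{1/6}$, and in particular at the level used in [4].

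The result also improves on earlier bounds when the raw covariates are available. Under finite kurtosis we then obtain the error $C\sigma(\sqrt{sL/n}+\sqrt{o/n})$ for $n\ge Cs^2L$, with no condition on the size of $\beta^*$ and with exact recovery as $\sigma\to0$. Sasai and Fujisawa [5] left open whether these two properties can hold together. Liu and Novikov [6] removed the dependence on $\|\beta^*\|_1$, under somewhat weaker moment and noise assumptions. With $\varepsilon=o/n$, they need $n\gtrsim s^2\log d/\varepsilon$ for error $\sigma\sqrt\varepsilon$, whereas we need $n\gtrsim(s^2+s/\varepsilon)L$. The analyses in [1–6] choose the pruning level large enough to make its bias negligible, and robust gradient methods [7, 8] use the raw covariates.

In low dimensions, censored covariates are classically handled by keeping only the complete samples [9, 10]. In our setting there may be none. The corrections of Loh and Wainwright [11] assume that entries are missing independently of their values, which pruning violates.

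The closest work known to us is that of Diakonikolas, Diakonikolas, Kane, Lee and Pittas [12]. They find the minimax error of dense regression with Gaussian covariates when an adversary erases a fraction of each column. Our two thresholds are analogous to their changes of regime, and, like them, we prove the lower bound by letting hidden entries absorb a change in the coefficients. Their adversary sees the responses, so their error does not vanish as $n$ grows. To our knowledge, the formula for each $\beta^*$, the regime with no loss, and the simultaneous treatment of pruning and outlying samples are new.

Section 2 describes the estimator and states the results. Section 3 states the key propositions and derives the main theorem from them. Section 4 contains the remaining proofs.

## 2 Method

We work under the following assumption. For $p=4$, condition (i) amounts, after rescaling, to finite kurtosis and a bounded condition number.

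**Assumption 2.1.** Let $d\ge3$, $p>2$ and $\|\beta^*\|_0\le s$.

(i) The $x_i$ are i.i.d. with mean zero, and $\|v\|_2\le\|x_i^\top v\|_{L_2}\le\|x_i^\top v\|_{L_p}\le K\|v\|_2$ for all $v\in\mathbb R^d$.

(ii) The $\xi_i$ are i.i.d., independent of the $x_i$, and satisfy $\mathbb E|\xi_i|\le\sigma$.

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $p$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Define

$$
\kappa=(L/n)^{\min\{1/2,\,1-2/p\}},\qquad \Lambda=1+s\kappa,\qquad \bar\tau=(n/L)^{1/p}.
$$

**Algorithm 1 (ESTIMATION-FROM-PRUNED-DATA).**

*Input:* $\{y_i,\tilde X_i\}$, the parameters $\tau,s,o,\sigma,K,p,\delta$, any $R\ge\|\beta^*\|_2$, and a number of iterations $t$.

1. $\{y_i,X_i,F_i\}\leftarrow$ PAIRING$(\{y_i,\tilde X_i\})$
2. $Z\leftarrow$ UNPRUNING$(\{X_i,F_i\})$
3. $\hat\beta\leftarrow$ SCREENED-HUBER-DESCENT$(\{y_i,X_i,F_i\},Z)$

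The tuning constants $A_0,A_1,A_2,\eta,\alpha$ and the ratio $k/s$ below depend only on $K$ and $p$. They are fixed in Section 3. The bound $R$ affects only the number of iterations needed.

### 2.1 PAIRING

If $\tau>\bar\tau$, prune again and replace $\tau$ by $\bar\tau$. Group the samples into consecutive pairs and subtract within each pair. Let $F_i$ be the set of coordinates at which either member of the $i$-th pair has magnitude $\tau$. We call these entries *flagged* and never use their values.

In the rest of the construction and its analysis, $n$ is the number of pairs, which changes only constants. The symbols $y_i,X_i,x_i,\xi_i$ denote the differences, and $\mathcal O$ is the set of pairs that contain an outlier. Then (1.1) and Assumption 2.1 hold with $2K$ and $2\sigma$, and $\xi_i$ is symmetric. For $j\notin F_i$, the entry $X_{ij}$ is observed exactly and $|X_{ij}|\le2\tau$.

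Let $F_i^\circ$ be the flags that would have appeared without outliers. Then $F_i=F_i^\circ$ for $i\notin\mathcal O$, and $\mathbb P(j\in F_i^\circ)\le C\tau^{-p}$.

### 2.2 UNPRUNING

Find $w\in[0,1]^n$, a matrix $Z$ with rows $z_i^\top$, and a symmetric matrix $U$ such that

$$
z_{ij}=w_iX_{ij}\quad(j\notin F_i),\qquad \sum_i(1-w_i)\le o+1, \tag{2.1}
$$

$$
\frac1n\sum_{i:\,j\in F_i}|z_{ij}|\le A_0\tau^{1-p}\quad(1\le j\le d), \tag{2.2}
$$

$$
\frac1n\sum_iz_iz_i^\top\preceq A_0I+U,\qquad \|U\|_\infty\le A_0\kappa. \tag{2.3}
$$

By a Schur complement, this is a semidefinite program. We show that, with high probability, it is feasible with room to spare, so it can be solved in polynomial time. It does not use the responses.

Constraint (2.3) is the sparse eigenvalue certificate of [13, 4], and cleaning the covariates before applying the Huber loss follows [14, 4]. The new feature is that the program also fills in the flagged entries.

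**Remark 2.1.** Weights alone would not suffice, because pruning can inflate variances, as observed in [15]. Let $p=4$, let $\tau^4$ be an integer, and take $\tau^4$ disjoint blocks of $s$ coordinates. Each sample chooses a block uniformly. Inside that block its entries are independent and equal $-\tau$ or $2\tau$, with probabilities $2/3$ and $1/3$. Its other entries are independent signs. Assumption 2.1(i) holds with $K^4=21$.

After pruning, the entries in the chosen block have mean $-\tau/3$. If $s\ge CL$, then with high probability every sample has squared projection at least $s\tau^2/16$ on the normalized indicator of its block. Any probability weights give mass at least $\tau^{-4}$ to some block. Hence every weighted second moment matrix has an $s$-sparse eigenvalue at least $s/(16\tau^2)$. This explains the condition $\tau^2\gtrsim s$ in [4].

### 2.3 SCREENED-HUBER-DESCENT

Let $m=\lfloor\tau^p/A_1\rfloor$ and $B(\beta)=\tau^{1-p}T_m(\beta)$. Let $J(\beta)$ index the $m$ nonzero entries of $\beta$ of largest magnitude, or all nonzero entries if there are fewer than $m$. We use a sample only if its flags carry little of the weight of $\beta$:

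$$
\chi_i(\beta)=\mathbf 1\Big\{F_i\cap J(\beta)=\emptyset\ \text{ and }\ \sum_{j\in F_i}|\beta_j|\le A_1\tau^{-p}T_m(\beta)\Big\}. \tag{2.4}
$$

For a matrix $V$ with rows $v_i^\top$, define

$$
g_V(\beta,\lambda)=\frac1n\sum_{i=1}^n\chi_i(\beta)\,\psi_\lambda\Big(y_i-\sum_{j\notin F_i}X_{ij}\beta_j\Big)v_i.
$$

Let $H_k$ keep the $k$ entries of a vector of largest magnitude and set the others to zero. Starting from $\beta_0=0$ and $\rho_0=R$, iterate

$$
\begin{aligned}
\beta_{l+1}&=H_k\big(\beta_l+\eta\,g_Z(\beta_l,\lambda_l)\big),\qquad \lambda_l=A_1(\sigma+\rho_l),\\
\rho_{l+1}&=(1-3\alpha)\rho_l+\sigma+A_2B(\beta_l),
\end{aligned} \tag{2.5}
$$

and return $\hat\beta=\beta_t$. This is iterative hard thresholding with an enlarged sparsity level, as in [16, 7]. The filled-in values act only as instruments. They never enter a residual, so they need not be close to the lost values.

### 2.4 Results

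**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that*

$$
\max\left\{\frac{sL}n,\ \frac{\sqrt s}{\tau^{p-1}},\ \frac{\Lambda o}n\right\}\le c. \tag{2.6}
$$

*Each of the following holds with probability at least $1-\delta$.*

*(a) For arbitrary outliers, the output of Algorithm 1 satisfies*

$$
\|\hat\beta-\beta^*\|_2\le C\sigma\left(\sqrt{\frac{sL}n}+\sqrt{\frac{\Lambda o}n}+\frac{\sqrt s}{\tau^{p-1}}\right)+C\frac{T_{c\tau^p}(\beta^*)}{\tau^{p-1}}+Re^{-ct}.
$$

*(b) If the outliers are noise-blind and $s\kappa\le c$, the same output satisfies*

$$
\|\hat\beta-\beta^*\|_2\le C\sigma\left(\sqrt{\frac{sL}n}+\sqrt{\frac on}\right)+C\frac{T_{c\tau^p}(\beta^*)}{\tau^{p-1}}+Re^{-ct}. \tag{2.7}
$$

*(c) If the outliers are noise-blind, an exponential-time variant satisfies (2.7). It does not need $s\kappa\le c$, and it needs (2.6) only with $\Lambda$ replaced by $1$.*

*(d) If $p\ge4$, $o=0$ and $\tau\ge Cs^{1/p}$, a polynomial-time variant has error at most $C\sigma\sqrt{sL/n}+Re^{-ct}$.*

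For $p\ge4$, the condition $s\kappa\le c$ means $n\ge Cs^2L$. The next theorem shows that the pruning term is necessary at every coefficient vector, up to a constant factor in $\tau$.

**Theorem 2.2.** *Let $p>2$, $\tau\ge1$, $M=\lceil\tau^p\rceil$ and $\|\beta\|_0\le\tau^{2p-2}$. There are a vector $\beta'$ with the same support as $\beta$, and random vectors $x,x'$ that satisfy Assumption 2.1(i) with a constant $K_p$ depending only on $p$, such that*

$$
\|\beta'-\beta\|_2=\frac{\tau T_M(\beta)}M\ge\frac{T_M(\beta)}{2\tau^{p-1}}
$$

*and, almost surely, $x^\top\beta=x'^\top\beta'$ and $\psi_\tau(x_j)=\psi_\tau(x_j')$ for all $j$.*

The two models produce identical data. For every sample size and noise law, every estimator therefore errs by at least $\|\beta'-\beta\|_2/2$ with probability at least $1/2$ in one of them.

**Corollary 2.1.** *Let $p\ge4$, $K\ge K_p$, $o=0$, $R\ge\sigma>0$, $s\le\sqrt d$ and $Cs\log d\le n\le d^{10}$. The smallest error that can be guaranteed with probability $3/4$, under Assumption 2.1 and $\|\beta^*\|_2\le R$, is of order*

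$$
\begin{cases}
\sigma\sqrt{\dfrac{s\log d}n}, & \tau\ge Cs^{1/p},\\[3mm]
\sigma\sqrt{\dfrac{s\log d}n}+R\min\left\{1,\dfrac{\sqrt s}{\tau^{p-1}}\right\}, & 2\le\tau\le(s/4)^{1/p}.
\end{cases}
$$

*Both rates are attained in polynomial time.*

**Remark 2.2.** Theorem 2.1 also applies to covariates that are missing not at random. Suppose that the samples and their missingness patterns are i.i.d. and independent of the noise, and that each entry is missing with probability at most $\pi$. Put $\tau=\pi^{-1/p}$, and flag the missing entries together with the large ones. The proof is unchanged.

**Remark 2.3.** We do not claim that the outlier terms are minimax optimal. Outside the cases (b) and (d), we do not know whether the term $\sigma\sqrt s/\tau^{p-1}$ in (a) can be removed in polynomial time.

## 3 Key propositions

The propositions in this section are proved in Section 4. Let $\mathcal U$ be the set of $3k$-sparse unit vectors, and put

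$$
r=\sqrt{kL/n},\qquad \gamma=\sqrt k\,\tau^{1-p},\qquad \varepsilon=o/n,\qquad \Lambda_k=1+k\kappa.
$$

The constants in the propositions do not depend on $k$. We assume that $\tau\le\bar\tau$, and that $r$, $\gamma$ and $\varepsilon$ are smaller than a suitable constant. For a $k$-sparse $\beta$, write $\theta=\beta^*-\beta$.

The first proposition is deterministic and describes one iteration.

**Proposition 3.1.** *Let $0<a\le b/2$, $\eta=a/b^2$, $\alpha=a^2/(16b^2)$ and $k=\lceil s/\alpha^2\rceil$. Suppose that $\beta$ is $k$-sparse and that, for some $\mathcal E\ge0$,*

$$
g^\top\theta\ge a\|\theta\|_2^2-\mathcal E\|\theta\|_2,\qquad \sup_{u\in\mathcal U}g^\top u\le b\|\theta\|_2+\mathcal E. \tag{3.1}
$$

*Then $\|H_k(\beta+\eta g)-\beta^*\|_2\le(1-4\alpha)\|\theta\|_2+4\eta\mathcal E$.*

The remaining propositions establish (3.1). For $h\in\mathbb R^n$, let $\|h\|_{n,q}=(n^{-1}\sum_i|h_i|^q)^{1/q}$, and define the interpolation norm

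$$
N(h)=\min\big\{\|h'\|_{n,2}+r^{-1}\|h''\|_{n,1}:\ h=h'+h''\big\}.
$$

By Hölder's inequality, for every $f\in\mathbb R^n$,

$$
\frac1n\sum_i|f_ih_i|\le N(h)\big(\|f\|_{n,2}+r\|f\|_\infty\big). \tag{3.2}
$$

Let $\bar X$ be the matrix with entries $\bar x_{ij}=\psi_{2\bar\tau}(x_{ij})$. It is unobserved and is used only in the analysis. Note that $\bar x_{ij}=x_{ij}$ for $j\notin F_i^\circ$.

**Proposition 3.2.** *There is $q>0$, depending only on $K$ and $p$, such that the following hold with probability at least $1-\delta/2$.*

*(i) For every $j$,*

$$
\#\{i:j\in F_i^\circ\}\le Cn\tau^{-p},\qquad \#\{i:\bar x_{ij}\ne x_{ij}\}\le CL,\qquad \frac1n\sum_i|\bar x_{ij}|^p\le C.
$$

*(ii) $\|n^{-1}\bar X^\top\bar X-\mathbb Ex_1x_1^\top\|_\infty\le C\kappa$.*

*(iii) For every $u\in\mathcal U$, at least $qn$ indices satisfy $|x_i^\top u|>1/2$. Moreover, there is a set $E_u$ of at most $CkL$ indices such that $\bar x_i^\top u=x_i^\top u$ for $i\notin E_u$ and $n^{-1}\sum_{i\notin E_u}|x_i^\top u|^p\le C$.*

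*(iv) $N(\bar Xu)\le C$ for every $u\in\mathcal U$.*

**Proposition 3.3.** *Let $A_0$ be large enough. On the event of Proposition 3.2, UNPRUNING is feasible, and every solution satisfies, for all $u\in\mathcal U$,*

$$
N(Zu)\le C\sqrt{\Lambda_k},\qquad \|(Z-\bar X)u\|_{n,1}\le C\big(\gamma+r+\sqrt{\Lambda_k\varepsilon}\big). \tag{3.3}
$$

*If (2.3) is replaced by the constraint $\sup_{u\in\mathcal U}N(Zu)\le A_0$, the same holds with $1$ in place of $\Lambda_k$.*

Fix a constant $C_1$ that is at least the bound in Proposition 3.2(iv), and at least the first bound in (3.3) at $\Lambda_k=2$.

**Proposition 3.4.** *There are constants $A_1,c_1>0$ and $0<a\le b/2$ with the following property. Let $V$ be a random matrix such that $(V,\{x_i,F_i^\circ\}_i)$ is independent of $\{\xi_i\}_i$. Suppose that, on the event of Proposition 3.2,*

$$
N(Vu)\le C_1,\qquad \|(V-\bar X)u\|_{n,1}\le c_1\qquad(u\in\mathcal U). \tag{3.4}
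$$

*Then, with probability at least $1-\delta$, that event occurs and $g_V(\beta,\lambda)$ satisfies (3.1) with*

$$
\mathcal E=C\big\{\lambda(r+\sqrt\varepsilon)+B(\beta)\big\},
$$

*simultaneously for all $k$-sparse $\beta$ and all $\lambda\ge A_1(\sigma+\|\theta\|_2)$.*

### 3.1 Proof of the main theorem

Take $a,b$ from Proposition 3.4, and then $\eta,\alpha,k$ from Proposition 3.1. Since $k\le Cs$, condition (2.6) makes $r$, $\gamma$ and $\Lambda_k\varepsilon$ as small as we need.

Replacing a larger $\tau$ by $\bar\tau$ is harmless. At that level $\gamma\le r$ and $m=\lfloor n/(A_1L)\rfloor\ge s$, so $B(\beta^*)=0$.

#### 3.1.1 Verification of (3.1)

We show that $g_Z$ satisfies (3.1) with $\mathcal E=C\{\lambda\omega+B(\beta)\}$, where

$$
\omega=r+\gamma+\sqrt{\Lambda_k\varepsilon}\ \text{ in (a)},\qquad \omega=r+\sqrt\varepsilon\ \text{ in (b) and (c)}.
$$

For (a), apply Proposition 3.4 to $V=\bar X$. Since $|\chi_i\psi_\lambda|\le\lambda$, (3.3) gives $|(g_Z-g_{\bar X})^\top u|\le C\lambda\omega$ for all $u\in\mathcal U$. The claim follows.

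For (b), apply Proposition 3.4 to $V=Z$. The matrix $Z$ is computed from the covariates alone, so noise-blindness gives the required independence. Since $\Lambda_k\le2$, (3.3) implies (3.4).

For (c), use the modified program of Proposition 3.3 and argue as in (b).

#### 3.1.2 Convergence of the iteration

By Proposition 3.1, there is a constant $A_2$ such that, whenever $\|\theta_l\|_2\le\rho_l$,

$$
\|\theta_{l+1}\|_2\le(1-4\alpha)\|\theta_l\|_2+A_1A_2\omega(\sigma+\rho_l)+A_2B(\beta_l). \tag{3.5}
$$

We may assume that $A_1A_2\omega\le\alpha$ and $2A_2\gamma\le\alpha$. Comparing (3.5) with (2.5) shows by induction that $\|\theta_l\|_2\le\rho_l$ for all $l$.

The function $T_m$ is the $\ell_1$ distance to the set of $m$-sparse vectors. Hence $B(\beta_l)\le B(\beta^*)+2\gamma\|\theta_l\|_2$. Substituting this in (2.5) gives

$$
\rho_l\le(1-2\alpha)^lR+C\{\sigma+B(\beta^*)\}.
$$

Now (3.5) yields

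$$
\|\theta_{l+1}\|_2\le(1-3\alpha)\|\theta_l\|_2+\alpha(1-2\alpha)^lR+C\{\omega\sigma+B(\beta^*)\}.
$$

A second induction gives $\|\theta_t\|_2\le(1-2\alpha)^tR+C\{\omega\sigma+B(\beta^*)\}$. This proves (a), (b) and (c).

#### 3.1.3 Proof of (d)

Let $D\ge A_1$ be a large constant, and prune again so that $\tau^p=Dk$. Then $m\ge k$ and $\gamma\le D^{-1/2}$. Apply (a) to half of the pairs. This gives a $k$-sparse starting point with error at most $\sigma'=\sigma+Re^{-ct}$.

Divide the other half into batches of sizes $n_l=\lceil DkL(1-\alpha)^{-l}\rceil$, $l=0,1,\dots$, using as many batches as fit. On each batch, take one thresholded step as in (2.5), with $\lambda=2A_1\sigma'$ and $z_{ij}=X_{ij}\mathbf 1\{j\notin F_i\}$.

Condition on the current iterate $\beta$, and suppose that $\|\theta\|_2\le\sigma'$. Since $|z_{ij}|\le2\tau\le2\sqrt{n_l/L}$, Bernstein's inequality gives

$$
\|g-\mathbb Eg\|_\infty\le C\sigma'\sqrt{L/n_l},
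$$

with enough probability for a union bound over the batches.

A sample with $\chi_i=1$ has no flag on the support of $\beta$, so its residual is $\xi_i+x_i^\top\theta$. By the symmetry and independence of the noise,

$$
\mathbb Eg=\mathbb E[\chi\Delta z],\qquad \Delta=\psi_\lambda(\xi+x^\top\theta)-\psi_\lambda(\xi).
$$

Since $|\Delta|\le|x^\top\theta|$ and $p\ge4$, Hölder's inequality gives, for $u\in\mathcal U$,

$$
\big|\mathbb E[\chi\Delta(z-x)^\top u]\big|\le C\|u\|_1\|\theta\|_2\,(\tau^{-p})^{1-2/p}\le CD^{-1/2}\|\theta\|_2.
$$

Also $|\mathbb E[\chi\Delta x^\top u]|\le4K^2\|\theta\|_2$.

For $u=\theta/\|\theta\|_2$, the variable $\chi\Delta x^\top u$ is nonnegative. It is at least $\|\theta\|_2/4$ on the event

$$
\{\chi=1,\ |\xi|\le A_1\sigma,\ 1/2<|x^\top u|\le A_1\}.
$$

By (4.2) and Markov's inequality, this event has probability at least $4q-C/A_1\ge q/2$ for $A_1$ large enough.

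In Section 4.4 we take $a=q/16$, and we may take $b\ge4K^2+1$. For large $D$, therefore, (3.1) holds with $\mathcal E=CD^{-1/2}\sigma'(1-\alpha)^{l/2}$. Proposition 3.1 and induction give $\|\theta_l\|_2\le\sigma'(1-\alpha)^{l/2}$. The first batch that does not fit has $(1-\alpha)^l\le CkL/n$, which proves (d). ∎

## 4 Proofs

### 4.1 Proof of Proposition 3.1

Let $I$ be the set of coordinates kept by $H_k$, let $S^*=\operatorname{supp}\beta^*$, and let $S=I\cup S^*\cup\operatorname{supp}\beta$. Then $|S|\le3k$. Put $v=\beta+\eta g_S$. By (3.1),

$$
\begin{aligned}
\|v-\beta^*\|_2^2&\le(1-a^2/b^2)\|\theta\|_2^2+2\eta(1+a/b)\mathcal E\|\theta\|_2+\eta^2\mathcal E^2\\
&\le\big\{(1-8\alpha)\|\theta\|_2+2\eta\mathcal E\big\}^2.
\end{aligned}
$$

The new error is $v_I-\beta^*=(v-\beta^*)_{I\cup S^*}-v_{S^*\setminus I}$. If $S^*\setminus I$ is nonempty, then $|I\setminus S^*|\ge k-s$, and no entry of $v$ on $S^*\setminus I$ exceeds in magnitude any entry on $I\setminus S^*$. Thus

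$$
\|v_{S^*\setminus I}\|_2\le\sqrt{\frac s{k-s}}\,\|v_{I\setminus S^*}\|_2\le4\alpha\|v-\beta^*\|_2.
$$

The new error is therefore at most $(1+4\alpha)\|v-\beta^*\|_2$, which gives the claim. ∎

### 4.2 Proof of Proposition 3.2

We choose the constants so that each of the four parts fails with probability at most $\delta/8$.

**Part (i).** By Bernstein's inequality, an average of $n$ i.i.d. variables in $[0,M]$ is at most twice its mean plus $CML/n$, with enough probability for a union bound over $j$. Apply this to the three quantities, using $L/n=\bar\tau^{-p}\le\tau^{-p}$.

**Part (ii).** This is the truncation argument of [1]. By Hölder's inequality,

$$
|\mathbb E\bar x_j\bar x_{j'}-\mathbb Ex_jx_{j'}|\le C\,\mathbb P\big(\max(|x_j|,|x_{j'}|)>2\bar\tau\big)^{1-2/p}\le C\kappa.
$$

The product $\bar x_j\bar x_{j'}$ is bounded by $4\bar\tau^2$, and its variance is at most $C\max(1,\bar\tau^{4-p})$. Bernstein's inequality therefore bounds all the deviations by

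$$
C\sqrt{\max(1,\bar\tau^{4-p})L/n}+C\bar\tau^2L/n\le C\kappa.
$$

**Part (iii).** Consider the sets $G=\{x:|x^\top u|>v\}$ with $u\in\mathcal U$ and $v\ge0$. By Sauer's lemma, they cut out at most $d^{3k}(2n+1)^{2(3k+1)}\le e^{CkL}$ subsets of any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1] then bound both $(\mathbb P_nG-\mathbb PG)/\sqrt{\mathbb P_nG}$ and $(\mathbb PG-\mathbb P_nG)/\sqrt{\mathbb PG}$ by $Cr$, uniformly in $G$. Here $\mathbb P_n$ is the empirical measure. Hence

$$
\mathbb P_nG\le2\mathbb PG+Cr^2,\qquad \mathbb PG\le2\mathbb P_nG+Cr^2. \tag{4.1}
$$

Hölder's inequality gives $1\le\mathbb E(x^\top u)^2\le1/4+C\,\mathbb P(|x^\top u|>1/2)^{1-2/p}$. So, for a constant $q>0$,

$$
\mathbb P(|x^\top u|>1/2)\ge4q. \tag{4.2}
$$

Since $r$ is small, the first claim follows from (4.1).

Next, remove the $\lceil Cr^2n\rceil$ indices with the largest $|x_i^\top u|$. By (4.1), for every $v$, at most $2n\mathbb P(|x^\top u|>v)$ of the remaining values exceed $v$. Integrating in $v$ bounds their empirical $p$-th moment by $2\mathbb E|x^\top u|^p$. Let $E_u$ consist of the removed indices and those at which $\bar x_i$ and $x_i$ differ on $\operatorname{supp}u$. By (i), $|E_u|\le CkL$.

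**Part (iv).** Let $\phi(v)=(|v|-1/r)_+$. This function is 1-Lipschitz and vanishes at zero. For $u\in\mathcal U$,

$$
\mathbb E\phi(\bar x^\top u)\le r\,\mathbb E(x^\top u)^2+\|u\|_1\max_j\mathbb E|x_j-\bar x_j|\le Cr+C\sqrt k\,\bar\tau^{1-p}\le Cr.
$$

Let $\epsilon_i$ be independent signs. Symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12] give, for $\ell\ge1$,

$$
\Big\|\sup_{u\in\mathcal U}\Big|\frac1n\sum_i\phi(\bar x_i^\top u)-\mathbb E\phi(\bar x^\top u)\Big|\Big\|_{L_\ell}\le4\sqrt{3k}\,\Big\|\max_j\Big|\frac1n\sum_i\epsilon_i\bar x_{ij}\Big|\Big\|_{L_\ell}.
$$

For $\ell=CL$, Bernstein's inequality bounds the right side by $C\sqrt k(\sqrt{L/n}+\bar\tau L/n)\le Cr$. By Markov's inequality, with the required probability, $n^{-1}\sum_i\phi(\bar x_i^\top u)\le Cr$ for all $u\in\mathcal U$. It follows that

$$
\frac1n\sum_{i\in E_u}|\bar x_i^\top u|\le\frac{|E_u|}{nr}+Cr\le Cr.
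$$

Split $\bar Xu$ into its parts outside and inside $E_u$, and use (iii) for the first part. This gives $N(\bar Xu)\le C$. ∎

### 4.3 Proof of Proposition 3.3

Proposition 3.2(i) and Hölder's inequality give

$$
\frac1n\sum_{i:\,j\in F_i^\circ}|\bar x_{ij}|\le C\tau^{1-p}. \tag{4.3}
$$

Take $w_i=\mathbf 1\{i\notin\mathcal O\}$, $z_i=w_i\bar x_i$ and $U=n^{-1}\bar X^\top\bar X-\mathbb Ex_1x_1^\top$. Then (2.1) holds. For large $A_0$, constraints (2.2) and (2.3) hold even with $A_0/2$, by (4.3) and Proposition 3.2(ii). The modified constraint holds by Proposition 3.2(iv), because setting entries to zero does not increase $N$.

Now take any solution and any $u\in\mathcal U$. By (2.3),

$$
N(Zu)^2\le\|Zu\|_{n,2}^2\le A_0(1+\kappa\|u\|_1^2)\le C\Lambda_k.
$$

For $i\notin\mathcal O$, the vector $z_i-w_i\bar x_i$ is supported on $F_i=F_i^\circ$. So (2.2) and (4.3) give

$$
\frac1n\sum_{i\notin\mathcal O}|(z_i-w_i\bar x_i)^\top u|\le C\tau^{1-p}\|u\|_1\le C\gamma.
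$$

The rest of $\|(Z-\bar X)u\|_{n,1}$ is at most

$$
\frac1n\sum_i\big(1-w_i+\mathbf 1\{i\in\mathcal O\}\big)|\bar x_i^\top u|+\frac1n\sum_{i\in\mathcal O}|z_i^\top u|.
$$

The first sum is at most $C(\sqrt\varepsilon+r)$, by (2.1), (3.2) and Proposition 3.2(iv). The second is at most $C\sqrt{\Lambda_k\varepsilon}$, by the Cauchy–Schwarz inequality. For the modified program, (3.2) bounds the second sum by $C(\sqrt\varepsilon+r)$. ∎

### 4.4 Proof of Proposition 3.4

Let $\chi_i^\circ$ be defined by (2.4) with $F_i^\circ$ in place of $F_i$.

**The noise term.** Put

$$
\nu=\frac1n\sum_i\chi_i^\circ(\beta)\psi_\lambda(\xi_i)v_i.
$$

Condition on $V$, the $x_i$, the $F_i^\circ$ and the $|\xi_i|$. Then

$$
\psi_\lambda(\xi_i)=\epsilon_i\int_0^\lambda\mathbf 1\{|\xi_i|>z\}\,dz,
$$

where the $\epsilon_i$ are independent signs.

There are at most $(2d+1)^k$ choices of $\operatorname{supp}\beta$ and $J(\beta)$. Once these are fixed, the second condition in (2.4) is a homogeneous linear inequality in at most $k$ numbers $|\beta_j|$, so it produces at most $(n+1)^k$ patterns. As $\beta$ and $z$ vary, the vector $f=(\chi_i^\circ(\beta)\mathbf 1\{|\xi_i|>z\})_i$ thus takes at most $e^{CkL}$ values.

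Take a $1/2$-net of the unit sphere on each support of size at most $3k$. These nets contain at most $e^{CkL}$ points in total. For each net point $u$, split $Vu$ as in the definition of $N$. Apply Hoeffding's inequality to the first part, and bound the second part by its $\|\cdot\|_{n,1}$ norm. With probability at least $1-\delta/4$,

$$
\Big|\frac1n\sum_i\epsilon_if_iv_i^\top u\Big|\le CrN(Vu)
$$

for all such $f$ and $u$. Integrating in $z$ and passing from the nets to $\mathcal U$ gives

$$
\sup_{u\in\mathcal U}|\nu^\top u|\le C\lambda r\quad\text{for all }\beta\text{ and }\lambda. \tag{4.4}
$$

By Markov's and Bernstein's inequalities, with probability at least $1-\delta/4$ we also have

$$
\#\{i:|\xi_i|>A_1\sigma\}\le4n/A_1+CL. \tag{4.5}
$$

The rest of the proof is deterministic on these events and the event of Proposition 3.2.

**The flagged entries.** Fix $\beta$ and $\lambda$, and put $u_0=\theta/\|\theta\|_2$. If $\theta=0$, let $u_0$ be any element of $\mathcal U$. Let $E$ be the union of $\mathcal O$, $E_{u_0}$, and the set of indices at which $\bar x_i$ and $x_i$ differ on $\operatorname{supp}\beta$. Then $|E|\le o+CkL$.

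Let $G=\{i\notin E:\chi_i(\beta)=1\}$. For $i\in G$, the residual in $g_V$ is $\xi_i+\zeta_i+e_i$, where

$$
\zeta_i=x_i^\top\theta=\bar x_i^\top\theta,\qquad e_i=\sum_{j\in F_i}\bar x_{ij}\beta_j.
$$

Set $\zeta_i=e_i=0$ for $i\notin G$. By Proposition 3.2(iii), $\|\zeta\|_{n,p}\le C\|\theta\|_2$.

By (2.4) and Hölder's inequality,

$$
|e_i|^p\le\big\{A_1\tau^{-p}T_m(\beta)\big\}^{p-1}\sum_{j\notin J(\beta)}|\beta_j|\,|\bar x_{ij}|^p.
$$

Averaging over $i$ and using Proposition 3.2(i), we obtain

$$
\|e\|_{n,p}\le CA_1\tau^{1-p}T_m(\beta)=CA_1B(\beta). \tag{4.6}
$$

The screening discards few samples. By Proposition 3.2(i), at most $Cnm\tau^{-p}\le Cn/A_1$ of the sets $F_i^\circ$ meet $J(\beta)$. The average over $i$ of $\sum_{j\in F_i^\circ\setminus J(\beta)}|\beta_j|$ is at most $C\tau^{-p}T_m(\beta)$. By Markov's inequality, at most $Cn/A_1$ further indices have $\chi_i^\circ=0$.

Combine this with (4.5) and Proposition 3.2(iii). The fraction of indices that satisfy

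$$
i\in G,\qquad |\xi_i|\le A_1\sigma,\qquad 1/2<|x_i^\top u_0|\le A_1 \tag{4.7}
$$

is at least $q-\varepsilon-Cr^2-C/A_1$. No constant $C$ so far depends on $A_1$. We fix $A_1$ large enough that this fraction is at least $q/2$ for small $r$ and $\varepsilon$.

**The two inequalities in (3.1).** Put

$$
\Delta_i=\psi_\lambda(\xi_i+\zeta_i)-\psi_\lambda(\xi_i),\qquad \Delta_i'=\psi_\lambda(\xi_i+\zeta_i+e_i)-\psi_\lambda(\xi_i+\zeta_i).
$$

Then $|\Delta_i|\le\min(|\zeta_i|,2\lambda)$ and $|\Delta_i'|\le\min(|e_i|,2\lambda)$. For some numbers $\Delta_i''$ with $|\Delta_i''|\le2\lambda$,

$$
g_V=\nu+\frac1n\sum_i(\Delta_i+\Delta_i')v_i+\frac1n\sum_{i\in E}\Delta_i''v_i.
$$

By (3.2), (3.4), (4.4) and (4.6), every $u\in\mathcal U$ satisfies

$$
\Big|g_V^\top u-\frac1n\sum_i\Delta_iv_i^\top u\Big|\le C\big\{\lambda(r+\sqrt\varepsilon)+B(\beta)\big\}. \tag{4.8}
$$

By (3.2), the average on the left has absolute value at most $C\|\theta\|_2+C\lambda r$. This proves the second inequality in (3.1) for any sufficiently large constant $b$.

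For the first inequality, note that every product $\Delta_i\bar x_i^\top u_0$ is nonnegative, because $\psi_\lambda$ is nondecreasing. On (4.7) we have $\Delta_i=\zeta_i$, because $\lambda\ge A_1(\sigma+\|\theta\|_2)$. Hence

$$
\frac1n\sum_i\Delta_i\bar x_i^\top u_0\ge\frac q8\|\theta\|_2. \tag{4.9}
$$

It remains to replace $\bar X$ by $V$. The vector $h=(V-\bar X)u_0$ satisfies $\|h\|_{n,1}\le c_1$ and $N(h)\le2C_1$. For $M\ge1$, separate the indices with $|\zeta_i|\le M\|\theta\|_2$ from the others, and apply (3.2) to the others. Since $\|\zeta\|_{n,p}\le C\|\theta\|_2$,

$$
\frac1n\sum_i|\Delta_ih_i|\le\big(Mc_1+CM^{1-p/2}\big)\|\theta\|_2+C\lambda r.
$$

As $p>2$, we can choose $M$ and then $c_1$ so that the coefficient of $\|\theta\|_2$ is at most $q/16$. Together with (4.8) and (4.9), this proves the first inequality in (3.1) with $a=q/16$. ∎

### 4.5 Proof of Theorem 2.2

After permuting coordinates and changing signs, assume that $\beta_1\ge\beta_2\ge\cdots\ge0$. Put $s'=\|\beta\|_0$ and $W_0=T_M(\beta)/M$. If $W_0=0$, take $\beta'=\beta$ and let $x=x'$ be standard Gaussian. Assume from now on that $W_0>0$.

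**Construction.** For each $l\ge1$ with $lM+1\le s'$, choose $j_l$ uniformly from the block $\{(l-1)M+2,\dots,lM+1\}$, independently over $l$. Whatever the choices, monotonicity gives

$$
W:=\sum_l\beta_{j_l}\ge\sum_l\beta_{lM+1}\ge W_0.
$$

Let $\epsilon_1,\dots,\epsilon_d$ be independent signs, independent of the $j_l$, and define

$$
x_j^\pm=\begin{cases}2\tau\epsilon_j\pm\tau\epsilon_1W_0/W,& j\in\{j_1,j_2,\dots\},\\ 2\epsilon_j,&\text{otherwise.}\end{cases}
$$

In both vectors, each chosen entry has sign $\epsilon_j$ and magnitude at least $\tau$. So $x^+$ and $x^-$ agree after pruning. The first coordinate is never chosen, and

$$
(x^+-x^-)^\top\beta=2\tau W_0\epsilon_1=\tau W_0\,x_1^-.
$$

Take $x=x^+$ and $x'=x^-$, and let $\beta'$ be $\beta$ with its first entry increased by $\tau W_0$. All the stated identities hold.

**Moments.** Both vectors have mean zero. Let $v$ be a unit vector, and let $v'$ be $v$ with its first entry set to zero. Then

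$$
v^\top x^\pm=\sum_ja_j\epsilon_jv_j\pm\epsilon_1Q,\qquad Q=\frac{W_0}W\sum_l\tau v_{j_l},
$$

where $a_j=2\tau$ for the chosen coordinates and $a_j=2$ for the others.

The variables $\tau v_{j_l}$ are independent. Since $M\ge\tau^p$ and $s'\le\tau^{2p-2}$,

$$
\Big|\sum_l\mathbb E\,\tau v_{j_l}\Big|\le\frac{\tau\sqrt{s'}}M\|v'\|_2\le\|v'\|_2,\qquad \sum_l\mathbb E(\tau v_{j_l})^2\le\|v'\|_2^2,\qquad \sum_l\mathbb E|\tau v_{j_l}|^p\le1.
$$

As $W_0\le W$, it follows that $\mathbb EQ^2\le2\|v'\|_2^2$. By Rosenthal's inequality, $\|Q\|_{L_p}$ is bounded by a constant that depends only on $p$.

Khintchine's and Minkowski's inequalities give

$$
\Big\|\sum_ja_j\epsilon_jv_j\Big\|_{L_p}\le\sqrt p\,\max_j\|a_j\|_{L_p}\le4\sqrt p.
$$

This proves the upper moment bound, with a constant $K_p\ge4\sqrt p$.

For the lower bound, condition on the $j_l$ and use $a_j\ge2$:

$$
\mathbb E(v^\top x^\pm)^2\ge\mathbb E(2v_1\pm Q)^2+4\|v'\|_2^2\ge2v_1^2-\mathbb EQ^2+4\|v'\|_2^2\ge2.\qquad∎
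$$

### 4.6 Proof of Corollary 2.1

Take $\delta=1/4$, so that $L\asymp\log d$. The first upper bound is Theorem 2.1(d). For the second, if $\sqrt s/\tau^{p-1}\le c$, use Theorem 2.1(a) with $\|\beta^*\|_1\le\sqrt sR$ and $\sigma\le R$. Otherwise, use the estimator $0$.

The lower bound $c\sigma\sqrt{s\log d/n}$ holds already for unpruned standard Gaussian covariates and Gaussian noise [19]. The packing that proves it has radius of the same order, so it lies in the ball of radius $R$.

Now let $2\le\tau\le(s/4)^{1/p}$, and put $s'=\min\{s,\lfloor\tau^{2p-2}\rfloor\}$ and $M=\lceil\tau^p\rceil$. Since $p\ge4$, we have $s'\ge2M$. Apply Theorem 2.2 to a vector $\beta$ with $s'$ equal nonzero entries and norm $R/2$. Then

$$
\frac{R\sqrt{s'}}{8\tau^{p-1}}\le\|\beta'-\beta\|_2\le\frac R2.
$$

Both vectors belong to the parameter set and produce identical data. This gives the lower bound $cR\min\{1,\sqrt s/\tau^{p-1}\}$. ∎
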